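# Norm versus Sharpness with Many Samples: The Exact Trade-off in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a diagonal linear network prefers interpolators of small norm at small learning rates, and it can only settle at interpolators of small sharpness at large ones. Matveev et al. (2025) located the minimizers of both quantities for one training sample. We treat Gaussian data whose sample size is proportional to the dimension, with the top Hessian eigenvalue as sharpness. We determine the limit of the set of attainable triples of sharpness, norm and risk. We reduce the norm–sharpness frontier to four scalar equations and give a necessary and sufficient condition for this reduction. We also find the sharp sample threshold at which the flattest interpolator recovers a binary teacher. With label noise, or below the Donoho–Tanner curve, a flatter point of the frontier always generalizes better than the norm minimizer. For some problems, both ends of the frontier have a risk comparable to that of the zero predictor, while an intermediate point has an arbitrarily small fraction of it.

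## 1. Introduction

Two mechanisms influence which interpolator of an overparameterized model is found by *gradient descent (GD)*. The first is inherited from *gradient flow (GF)*: on diagonal linear networks with small initialization, GF approximately minimizes the parameter norm (Woodworth et al., 2020; Chou et al., 2023). The second comes from the learning rate $\eta$. Under mild assumptions, GD almost never converges to a minimum whose *sharpness*, the operator norm of the Hessian, exceeds $2/\eta$ (Ahn et al., 2022). Training often proceeds near this bound, at the *Edge of Stability* (Cohen et al., 2021).

Matveev et al. (2025) observed empirically that the two mechanisms conflict. Their Proposition 3.2 explains the conflict for a diagonal network trained on one sample with positive features. The norm minimizer uses only the largest feature, the sharpness minimizer uses only the smallest, and neither need generalize best. For several Gaussian samples, their Theorem E.2 compares the sharpness with a squared $\ell_\infty$-norm. That comparison loses constant factors and treats the weights as independent of the data, so it does not locate the minimizers.

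This leaves the following question. Given many samples, which combinations of norm and sharpness can an interpolator have, and how well do the optimal combinations generalize?

### 1.1. Contribution

We study the same network with $m$ Gaussian samples in dimension $d$, where $m/d\to\delta\in(0,1)$.

(i) **The exact trade-off:** The attainable triples of sharpness, norm and risk converge to a deterministic convex set (Theorem 2.1). This gives the limits of the minimal sharpness, of the norm–sharpness frontier, and of the minimal risk under a sharpness constraint.

(ii) **The minimizers:** We describe the frontier points by four scalar equations and determine exactly when this description is valid (Theorem 2.2). As $\delta\to0$, the frontier becomes a hyperbola, and the sharpness budget selects features by their correlation with the labels (Proposition 2.3).

(iii) **Generalization:** With noise or below the Donoho–Tanner curve, minimal norm is never optimal (Theorem 3.1). Flat minima have their own recovery threshold (Theorem 3.2). Intermediate frontier points can beat both ends, even by an unbounded factor (Theorem 3.3).

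### 1.2. Notation and Outline

Vectors and matrices of finite size are bold. We write $\mathbf D_{\mathbf v}$ for the diagonal matrix with diagonal $\mathbf v$, $\odot$ for entrywise operations, and $x_+=\max\{x,0\}$. On $\mathbb R^d$ we use $\langle\mathbf u,\mathbf v\rangle_d=\mathbf u^T\mathbf v/d$ and its norm $\|\cdot\|_d$. The space $\ell_2$ has norm $|\cdot|$ and basis $e_0,e_1,\dots$, and $\|\cdot\|$ denotes the operator norm.

Limits as $d\to\infty$ are in probability, and *w.h.p.* means with probability tending to one. Statements about the points of a random set hold uniformly over that set.

Section 2 describes the trade-off, Section 3 treats generalization, and Section 4 discusses the scope of the results. The supplement contains all proofs.

### 1.3. Related Works

**Large Learning Rates in Diagonal Networks.** Nacson et al. (2022) show that stability bounds a weighted $\ell_1$-norm for non-centered data. Even et al. (2023) and Sanyal et al. (2026) describe the GD limit through trajectory-dependent quantities. Zhang & Karbasi (2024) analyze one sample at the Edge of Stability.

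**Flat Minima.** For whitened data, the sharpness of a diagonal network reduces to an $\ell_\infty$-norm (Andriushchenko et al., 2023). Exact whitening is impossible when $m<d$. Ding et al. (2024) prove recovery for minimizers of the Hessian trace. Fang et al. (2026) compute the least top eigenvalue for fully connected linear networks. We know of no exact result on minimizers of the top eigenvalue for diagonal networks in the proportional regime.

**Sparse Recovery.** The threshold for non-negative $\ell_1$-minimization is due to Donoho & Tanner (2005), and the formula (9) below is a statistical dimension in the sense of Amelunxen et al. (2014). Li & Wei (2021) compute the risk of the minimal $\ell_1$-norm interpolator. Box constraints are known to help for binary signals (Stojnic, 2016; Keiper et al., 2017), and this effect underlies Theorem 3.3(ii).

**Techniques.** Our scalar interpolation constraint comes from Gordon (1988) and Thrampoulidis et al. (2015). The functional $\Phi$ in (5) is the classical edge of a sample covariance spectrum (Silverstein & Choi, 1995); see Lehner (1999) and Kunisky (2026) for related variational formulas. Our normal form of the data combines successive rotations (Silverstein, 1985; Lu, 2021) with Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). The contraction argument in Appendix C also comes from the latter line of work. Limit operators for Gaussian matrices appear in Yang (2020) and Chizat et al. (2024). What we add is exact control of the top eigenvalue when the weights are optimized against the data.

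## 2. The Trade-off between Norm and Sharpness

Let $\mathbf X\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/d)$ entries, with $m/d\to\delta\in(0,1)$. The labels are $\mathbf y=\mathbf X\boldsymbol\beta^\star+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma_d^2\mathbf I)$ is independent of $\mathbf X$ and $\sigma_d\to\sigma\ge0$. The teacher $\boldsymbol\beta^\star\in[0,b]^d$ is deterministic. Its empirical law converges to the law of a variable $B$ with $\rho:=\mathbb P(B>0)>0$. After rescaling, the regression model of Matveev et al. is the case $B\equiv1$, $\sigma_d=d^{-1/2}$.

As in their Appendix E, the loss is

$$\mathcal L(\mathbf w)=\tfrac18\|\mathbf X\mathbf w^{\odot2}-\mathbf y\|_2^2. \tag{1}$$

At a zero of $\mathcal L$, the Hessian is $\mathbf D_{\mathbf w}\mathbf X^T\mathbf X\mathbf D_{\mathbf w}$. In terms of $\boldsymbol\beta=\mathbf w^{\odot2}$, the interpolators form the set $\mathcal M=\{\boldsymbol\beta\ge\mathbf 0:\mathbf X\boldsymbol\beta=\mathbf y\}$. Their sharpness, norm and excess risk are

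$$S(\boldsymbol\beta)=\|\mathbf X\mathbf D_{\boldsymbol\beta}\mathbf X^T\|,\qquad N(\boldsymbol\beta)=\tfrac1d\|\boldsymbol\beta\|_1,\qquad R(\boldsymbol\beta)=\|\boldsymbol\beta-\boldsymbol\beta^\star\|_d^2. \tag{2}$$

Let $\mathcal M_{\ell_1}$ and $\mathcal M_{\rm flat}$ be the sets of minimizers of $N$ and of $S$ on $\mathcal M$. The frontier between them consists of the sets

$$\mathcal M_s=\arg\min\{N(\boldsymbol\beta):\boldsymbol\beta\in\mathcal M,\ S(\boldsymbol\beta)\le s\}.$$

For $s=2/\eta$, these are the linearly stable interpolators of least norm.

Let $Z\sim\mathcal N(0,1)$ be independent of $B$. For a random variable $\beta$, put

$$\mathcal G(\beta)=\sqrt{\delta\,(\sigma^2+\mathbb E(\beta-B)^2)}-\mathbb E\beta Z. \tag{3}$$

Because of the constraint $\boldsymbol\beta\ge\mathbf 0$, we need a strict feasibility condition, which we assume throughout:

**(F)** Some bounded function $\beta^\circ\ge0$ of $(B,Z)$ satisfies $\mathcal G(\beta^\circ)<0$.

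It holds whenever $\delta<1/2$, and for $\sigma=0$ whenever $\delta<(1+\rho)/2$ (Appendix A).

### 2.1. The Limit Problem

Let $Z_0,Z_1,\dots$ be independent standard Gaussians, independent of $B$, and let $L^2$ be the space of square-integrable functions of all these variables. Fix an orthonormal basis $h_1,h_2,\dots$ of $L^2$ such that $h_j$ is a polynomial in $B,Z_0,\dots,Z_{j-1}$. A suitable enumeration of products of orthonormal polynomials has this property.

Set $h_0=0$ and $\xi_j=Z_j+\sqrt\delta\,h_j$. The $\xi_j$ play the role of the training samples. For $u\in\ell_2$, write $\xi(u)=\sum_ju_j\xi_j$, and define $Z(u)$ and $h(u)$ likewise. With $Tf=(\mathbb E\xi_jf)_{j\ge0}$, put

$$\mathcal K=\{\beta\ge0\text{ bounded}:T(\beta-B)=\sqrt\delta\,\sigma e_0\},\qquad \mathcal S(\beta)=\sup_{|u|=1}\mathbb E\,\beta\,\xi(u)^2. \tag{4}$$

Let $\mathcal T$ be the set of triples $(s,n,r)$ for which some $\beta\in\mathcal K$ has $\mathcal S(\beta)\le s$, $\mathbb E\beta\le n$ and $\mathbb E(\beta-B)^2\le r$.

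**Theorem 2.1** (Exact trade-off)**.** *The set $\mathcal T$ is non-empty, closed and convex. The probability that some $\boldsymbol\beta\in\mathcal M$ satisfies*

$$S(\boldsymbol\beta)\le s,\qquad N(\boldsymbol\beta)\le n,\qquad R(\boldsymbol\beta)\le r$$

*tends to one if $(s,n,r)$ is in the interior of $\mathcal T$, and to zero if $(s,n,r)\notin\mathcal T$. In particular, $\min_{\mathcal M}S\to s_{\min}:=\min_{\mathcal K}\mathcal S$. For $s>s_{\min}$, the norm on $\mathcal M_s$ converges to*

$$n(s):=\min\{\mathbb E\beta:\beta\in\mathcal K,\ \mathcal S(\beta)\le s\},$$

*and the least risk under the constraint $S\le s$ converges to the corresponding minimum of $\mathbb E(\beta-B)^2$.*

*Proof sketch:* The loss is invariant under rotations of the samples. We rotate them one at a time, so that the $j$-th sample approaches $\xi_j$. The samples whose index tends to infinity contribute only a bulk edge to the spectrum, and $\mathcal S$ dominates that edge. The full proof is in Appendix B. □

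### 2.2. A Closed Form

For bounded $\beta\ge0$, define the bulk edge

$$\Phi(\beta)=\inf_{t>\|\beta\|_\infty}\{\delta t+\mathbb E\psi_t(\beta)\},\qquad \psi_t(x)=\frac{tx}{t-x}. \tag{5}$$

Consider the bounded functions $\beta\ge0$ of $(B,Z)$ with $\mathcal G(\beta)\le0$. Let $s_0$ be the least value of $\Phi$ among them, and let $\beta_{s_0}$ attain it. For $s>s_0$, let $\beta_s$ minimize $\mathbb E\beta$ among those with $\Phi(\beta)\le s$. We call $s$ *regular* unless $\sigma=0$ and the teacher $B$ is itself such a minimizer.

The minimizers will have the form

$$\beta_s=\operatorname{prox}(B+\tau Z),\qquad \operatorname{prox}(z)=\arg\min_{0\le x<t}\Big\{\frac{(x-z)^2}{2\tau}+ax+\lambda\psi_t(x)\Big\}, \tag{6}$$

where $\tau,\lambda,t>0$ and $a\ge0$ solve

$$\sigma^2+\mathbb E(\beta_s-B)^2=\delta\tau^2,\qquad \mathbb E\beta_sZ=\delta\tau,\qquad \mathbb E\frac{\beta_s^2}{(t-\beta_s)^2}=\delta,\qquad \delta t+\mathbb E\psi_t(\beta_s)=s. \tag{7}$$

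Since the weights depend on the data, the Hessian can also have an eigenvalue above the bulk edge. With $v=(\beta_s-B)/\tau$, the condition for its absence is

$$\min_{\theta\in\mathbb R}\big\{\mathbb E\,\psi_t(\beta_s)(Z-\theta v)^2+\delta t(1-\theta)^2\big\}\le s. \tag{8}$$

Finally, for $\omega\ge1$ let

$$\delta_*(\omega)=\min_{x\ge0}\big\{\rho(1+\omega^2x^2)+(1-\rho)\,\mathbb E(Z-x)_+^2\big\}. \tag{9}$$

The value $\delta_*(1)$ is the Donoho–Tanner threshold, above which norm minimization recovers the teacher from noiseless labels.

**Theorem 2.2** (The minimizers)**.** *Let $s\ge s_0$ be regular.*

*(i) The minimizer $\beta_s$ is unique and is characterized by (6) and (7). For $s=s_0$ one can take $a=0$.*

*(ii) If $s>s_{\min}$, then $n(s)\ge\mathbb E\beta_s$. If $s=s_0$, then $s_{\min}\ge s_0$. In both cases, equality holds if and only if (8) holds. When it does, the points $\boldsymbol\beta$ of $\mathcal M_s$, respectively $\mathcal M_{\rm flat}$, satisfy*

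$$\frac1d\sum_{i=1}^d\mathrm{Dirac}_{(\beta_i^\star,\beta_i)}\to\operatorname{Law}(B,\beta_s),\qquad R(\boldsymbol\beta)\to\delta\tau^2-\sigma^2.$$

*Moreover, if $\sigma>0$ or $\delta<\delta_*(1)$, then all sufficiently large $s$ are regular and satisfy (8). If $B\equiv1$ and $\delta\ge5/6$, then all $s\ge s_0$ are regular and satisfy (8).*

*Proof sketch:* The scalar problem is a relaxation of the limit problem. A contraction argument shows that its solution corresponds to exactly one point of $\mathcal K$. We then decide whether that point has sharpness at most $s$. See Appendix C. □

### 2.3. Strong Overparameterization

For small $\delta$, the eigenvalue above the bulk governs the flat end of the frontier. Let $\varsigma^2=\delta(\sigma^2+\mathbb EB^2)$, which is the limit of $\|\mathbf y\|_2^2/d$. Let $\boldsymbol\zeta=\sqrt d\,\mathbf X^T\mathbf y/\|\mathbf y\|_2$ collect the standardized correlations of the features with the labels.

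**Proposition 2.3.** *Fix $B$, $\sigma$ and $\gamma>1$. As $\delta\to0$,*

$$s_{\min}/\varsigma\to1,\qquad n(\gamma\varsigma)/\varsigma\to1/\gamma,\qquad s_0/\varsigma\to0.$$

*On $\mathcal M_{\gamma\varsigma}$, the ratio $\sum_i\beta_i(\zeta_i-\gamma)^2/\sum_i\beta_i$ tends to zero as first $d\to\infty$ and then $\delta\to0$. The same holds on $\mathcal M_{\rm flat}$ with $\gamma=1$.*

The proof is in Appendix D. As with one sample, a smaller sharpness budget moves the weight to less correlated features. With many samples, this movement stops at standardized correlation one. For $s=2/\eta$, the frontier reads $N\approx\varsigma^2\eta/2$. Matveev et al. report a similar linear growth of the norm in their experiments.

## 3. How the Trade-off Affects Generalization

We begin at the end of minimal norm.

**Theorem 3.1** (Minimal norm is not optimal)**.** *Assume that $\sigma>0$ or $\delta<\delta_*(1)$.*

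*(i) The sharpness on $\mathcal M_{\ell_1}$ tends to infinity. For some $c>0$, the sets $\mathcal M_{\ell_1}$ and $\mathcal M_{\rm flat}$ are w.h.p. at Euclidean distance at least $c\sqrt d$.*

*(ii) For every sufficiently large fixed $s$, there is $c>0$ such that w.h.p.*

$$\max_{\mathcal M_s}R\le\min_{\mathcal M_{\ell_1}}R-c.$$

Part (i) proves the separation suggested in Remark 3.3 of Matveev et al. The proof is in Appendix E.

At the flat end, we obtain a sharp threshold for binary teachers. It does not require (8).

**Theorem 3.2** (Recovery by flat minima)**.** *Let $B\in\{0,1\}$, $\sigma=0$ and $\omega=(1+\sqrt{\delta/\rho})^2$. If $\delta>\delta_*(\omega)$, then $R\to0$ on $\mathcal M_{\rm flat}$. If $\delta<\delta_*(\omega)$, then there is $c>0$ such that w.h.p. $R\ge c$ on $\mathcal M_{\rm flat}$.*

The proof is in Appendix F. For fixed $\delta$ and $\rho\to0$, we have $\delta_*(1)\to0$ and $\delta_*(\omega)\to1/2$. For very sparse teachers, flatness therefore needs about $d/2$ samples, while norm minimization needs a vanishing fraction of $d$.

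We now compare the interior of the frontier with both ends. For a binary teacher, the zero predictor has limiting risk $\rho$.

**Theorem 3.3** (Neither bias suffices)**.** *Let $\boldsymbol\beta^\star\in\{0,1\}^d$, and let $\omega$ be as in Theorem 3.2.*

*(i) Suppose that $\delta_*(1)<\delta<\delta_*(\omega)$. For every sufficiently small $\sigma>0$, there are $s>s_{\min}$ and $c>0$ such that w.h.p.*

$$\max_{\mathcal M_s}R\le\min_{\mathcal M_{\ell_1}\cup\mathcal M_{\rm flat}}R-c.$$

*(ii) For every $\epsilon>0$, there are $\rho,\delta,s$ such that, with noiseless labels, w.h.p. $\mathcal M_s\ne\emptyset$ and*

$$\min_{\mathcal M_{\ell_1}}R\ge(\tfrac14-\epsilon)\rho,\qquad \min_{\mathcal M_{\rm flat}}R\ge(1-\epsilon)\rho,\qquad \max_{\mathcal M_s}R\le\epsilon\rho.$$

*Proof sketch:* Part (i) combines the two previous theorems. For (ii), we take a sparse teacher and $\delta$ slightly below $\delta_*(1)$. Norm minimization then fails, and the flattest interpolators have uniformly small entries. A budget just above $S(\boldsymbol\beta^\star)$ implies an almost tight box constraint. See Appendix G. □

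## 4. Discussion

The conflict between norm and sharpness persists with many samples, even when all features have the same distribution. The sharpness of an optimized interpolator has two sources. One is the bulk edge, which depends only on the distribution of the weights. The other is an outlying eigenvalue, which records how the weights are aligned with the data. Proposition 2.3 shows that the second source cannot be neglected.

**Limitations.** Our results describe the interpolators that are stable at a given learning rate. We do not prove that GD converges to the frontier. The data are Gaussian, and the network has depth two and shared weights. Where (8) fails, Theorem 2.1 gives the attainable region, but we do not in general identify the risk of the exact minimizers. The examples in Theorem 3.3(ii) lie in a narrow window below the Donoho–Tanner curve, and the gain in Theorem 3.1(ii) may be small.

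# Supplement

## A. Gaussian Tools

Let $\mathbf G\in\mathbb R^{m\times d}$, $\mathbf g\in\mathbb R^m$ and $\mathbf z\in\mathbb R^d$ be independent and standard Gaussian. We use four published facts (Vershynin, 2018; Gordon, 1988; Thrampoulidis et al., 2015).

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$, in a given direction, with probability at most $e^{-x^2/(2L^2)}$. Also, $\mathbb E\|\mathbf G\|\le\sqrt m+\sqrt d$.
- **Sudakov–Fernique.** If all increment variances of a centered Gaussian process are at most those of another, then so is its expected supremum.
- **Gordon's inequality.** For $\mathbf u$ in the unit sphere, $\mathbf v$ in a compact set, and continuous $F$,
$$\mathbb P\big(\min_{\mathbf u}\max_{\mathbf v}\{\mathbf u^T\mathbf G\mathbf v+F(\mathbf u)\}<x\big)\le2\,\mathbb P\big(\min_{\mathbf u}\max_{\mathbf v}\{\|\mathbf v\|_2\mathbf g^T\mathbf u+\mathbf z^T\mathbf v+F(\mathbf u)\}\le x\big).$$
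- **Escape through a mesh.** If a closed set $A$ of unit vectors has $\mathbb E\max_{\mathbf v\in A}\mathbf z^T\mathbf v\le(1-c)\sqrt m$ for a fixed $c>0$, then w.h.p. $A\cap\ker\mathbf G=\emptyset$.

By concentration, $\|\mathbf X\|\le2$ w.h.p., and the squared column norms of $\mathbf X$ tend to $\delta$ uniformly. Hence, simultaneously for all $\boldsymbol\beta\ge\mathbf 0$,

$$(\delta-o(1))\|\boldsymbol\beta\|_\infty\le S(\boldsymbol\beta)\le4\|\boldsymbol\beta\|_\infty. \tag{10}$$

Completing the square shows, for $0\le x<t$, that

$$x(p+q)^2\le\psi_t(x)p^2+tq^2,\quad\text{with equality if and only if } q=\frac{px}{t-x}. \tag{11}$$

Let $\alpha$ be the minimizer in (9). On $\{B>0\}$, put $\varpi=\omega$ and $v_*=Z-\alpha\omega$. On $\{B=0\}$, put $\varpi=1$ and $v_*=(Z-\alpha)_+$.

**Lemma A.1.** *We have $\mathbb Ev_*^2=\delta_*(\omega)$. Every square-integrable $\beta\ge0$ satisfies, with $\Delta=\beta-B$,*

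$$\mathbb E\Delta Z\le\mathbb E\Delta v_*+\alpha\,\mathbb E\varpi\Delta. \tag{12}$$

*If $\sigma=0$ and $\delta<\delta_*(\omega)$, then some bounded function $\beta\ge0$ of $(B,Z)$ has $\mathcal G(\beta)<0$ and $\mathbb E\varpi(\beta-B)<0$.*

*Proof.* Stationarity in (9) reads $\mathbb E\varpi v_*=0$. Hence $\mathbb Ev_*Z=\mathbb Ev_*(Z-\alpha\varpi)=\mathbb Ev_*^2=\delta_*(\omega)$. We have $Z\le v_*+\alpha\varpi$, with equality on $\{B>0\}$, and $\Delta\ge0$ on $\{B=0\}$. This gives (12).

If $\delta<\delta_*(\omega)$, then $\sqrt{\delta\,\mathbb Ev_*^2}<\mathbb Ev_*Z$, and this persists under small $L^2$-perturbations of $v_*$. Subtract a small multiple of $1_{B>0}$ from $v_*$. Then truncate at a high level and set the result to zero on $\{0<B<\epsilon\}$, with $\epsilon$ small. Adding a small positive multiple of this function to $B$ gives the required $\beta$. □

The same construction with $\alpha$ replaced by $0$ verifies (F) for $\sigma=0$ and $\delta<(1+\rho)/2$. For $\delta<1/2$ and any $\sigma$, a large multiple of a truncation of $Z_+$ verifies (F).

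## B. Proof of Theorem 2.1

Write $\hat f=(\mathbb Eh_jf)_{j\ge0}$, so that $h(\hat f)=f$ and $|\hat f|^2=\mathbb Ef^2$. Let $E_k=\{u\in\ell_2:u_0=\dots=u_k=0\}$. Testing against functions of finitely many variables shows that

$$u_k\to0\text{ weakly in }\ell_2\quad\Longrightarrow\quad Z(u_k)^2-|u_k|^2\to0\text{ weakly in }L^2. \tag{13}$$

### B.1. The Bulk Edge

**Lemma B.1.** *Let $\beta\ge0$ be bounded and non-zero.*

*(a) We have $\Phi(\beta)=\sup\{\mathbb E\beta(1+\phi)^2:\mathbb E\phi^2=\delta\}$. The infimum in (5) is attained if $t=\|\beta\|_\infty$ is allowed.*

*(b) If $\beta\in L^2$, then for all $k$ and $\epsilon>0$ there is a finitely supported unit vector $u\in E_k$ with $\mathbb E\beta\xi(u)^2\ge\Phi(\beta)-\epsilon$. In particular,*

$$\mathcal S(\beta)\ge\Phi(\beta)\ge\delta\|\beta\|_\infty+\mathbb E\beta.$$

*Proof.* (a) By (11), the supremum is at most $\Phi(\beta)$. Put $\phi_t=\beta/(t-\beta)$. If $\mathbb E\phi_t^2=\delta$ for some $t>\|\beta\|_\infty$, the equality case of (11) finishes the proof.

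Otherwise take $t=\|\beta\|_\infty$. Monotone convergence gives $c^2:=\delta-\mathbb E\phi_t^2\ge0$. The sets $A_k=\{\beta>t-1/k\}$ then have positive probabilities tending to zero. For $\phi=\phi_t+c1_{A_k}/\sqrt{\mathbb P(A_k)}$, we get $\mathbb E\phi^2\to\delta$ and $\mathbb E\beta(1+\phi)^2\to\delta t+\mathbb E\psi_t(\beta)\ge\Phi(\beta)$.

(b) By density, it suffices to consider in (a) a bounded $\phi$ that depends on finitely many variables. For all large $k$, the map

$$Ju=\delta^{-1/2}\,\widehat{\phi Z(u)} \tag{14}$$

is an isometry from $E_k$ into $E_{k+1}$. Indeed, $Z(u)$ is independent of $(\phi,h_1,\dots,h_{k+1})$ for $u\in E_k$. The vectors $J^le_{k+1}$, $l\ge0$, are therefore orthonormal.

The unit vector $u=k^{-1/2}\sum_{l<k}J^le_{k+1}$ satisfies $|u-Ju|^2=2/k$, and

$$\xi(u)=(1+\phi)Z(u)+\sqrt\delta\,h(u-Ju).$$

By (13), $\mathbb E\beta\xi(u)^2\to\mathbb E\beta(1+\phi)^2$ as $k\to\infty$. Finally, truncate and renormalize $u$. □

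Thus $\Phi$ and $\mathcal S$ are convex, and their sublevel sets are bounded in $L^\infty$ and weakly compact in $L^2$. It follows that $\mathcal T$ is closed and convex, and that the minima in Section 2 are attained whenever their feasible sets are non-empty.

### B.2. A Normal Form of the Data

A *test function* is a continuous function of polynomial growth of $B$ and finitely many $Z_j$. Given independent standard Gaussian vectors $\mathbf z_0,\mathbf z_1,\dots\in\mathbb R^d$, define $[f]\in\mathbb R^d$ by $[f]_i=f(\beta^\star_i,z_{0,i},z_{1,i},\dots)$. By the law of large numbers, $\langle[f],[f']\rangle_d\to\mathbb Eff'$.

Let $\mathbf a_0,\dots,\mathbf a_{m-1}$ be the rows of $\sqrt d\,\mathbf X$, and put $T_d\mathbf v=(\langle\mathbf a_j,\mathbf v\rangle_d)_j=\mathbf X\mathbf v/\sqrt d$. We embed $\mathbb R^m$ in $\ell_2$. Then $|T_d\mathbf v|\le2\|\mathbf v\|_d$ w.h.p.

**Lemma B.2.** *One can apply a common random orthogonal matrix to $\mathbf X,\mathbf y,\boldsymbol\varepsilon$ and construct the $\mathbf z_j$ such that $\boldsymbol\varepsilon=\|\boldsymbol\varepsilon\|_2e_0$ and the following hold.*

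*(a) For every $j$, $\|\mathbf a_j-[\xi_j]\|_d\to0$.*

*(b) For every test function $f$, $|T_d[f]-Tf|\to0$.*

*(c) If a test function with $0\le f\le K<t$ depends only on $B,Z_0,\dots,Z_k$, then the compression of $\mathbf X\mathbf D_{[f]}\mathbf X^T$ to $E_k$ has norm at most $\delta t+\mathbb E\psi_t(f)+o(1)$.*

*Proof.* First rotate $\boldsymbol\varepsilon$ onto the direction $e_0$. The matrix $\sqrt d\,\mathbf X$ stays standard Gaussian. Call its first row $\mathbf z_0$ and the remaining block $\mathbf G_0$.

Let $\mathbf q_1,\mathbf q_2,\dots$ be the Euclidean Gram–Schmidt vectors of $[h_1],[h_2],\dots$, completed by a fixed rule in case of linear dependence. Let $\boldsymbol\Pi_j$ project onto $\{\mathbf q_1,\dots,\mathbf q_j\}^\perp$. Note that $\mathbf q_j$ is determined by $\mathbf z_0,\dots,\mathbf z_{j-1}$.

Suppose that the rows with index at least $j$ form $\mathbf G_{j-1}\boldsymbol\Pi_{j-1}$, where $\mathbf G_{j-1}$ is standard Gaussian and independent of $\mathbf z_0,\dots,\mathbf z_{j-1}$. Condition on these vectors. Then $\mathbf G_{j-1}\mathbf q_j$ and $\mathbf G_{j-1}\boldsymbol\Pi_j$ are independent. Rotate the rows of the block so that $\mathbf G_{j-1}\mathbf q_j$ points along its first coordinate. This preserves the conditional law of $\mathbf G_{j-1}\boldsymbol\Pi_j$.

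After adding independent Gaussians on $\ker\boldsymbol\Pi_j$, we can write the rotated $\mathbf G_{j-1}\boldsymbol\Pi_j$ as $\mathbf G'\boldsymbol\Pi_j$ with $\mathbf G'$ standard Gaussian. Split $\mathbf G'$ into its first row $\mathbf z_j$ and the rest $\mathbf G_j$. This continues the induction and gives

$$\mathbf a_j=\chi_j\mathbf q_j+\boldsymbol\Pi_j\mathbf z_j,\qquad \chi_j^2\sim\chi^2(m-j).$$

Part (a) follows because $\chi_j^2/d\to\delta$, $\|\sqrt d\,\mathbf q_j-[h_j]\|_d\to0$ and $\|\mathbf z_j-\boldsymbol\Pi_j\mathbf z_j\|_d\to0$.

For $j>l$, we have $\mathbf a_j\perp\mathbf q_l$ and $\mathbb E\xi_jh_l=0$. Thus (a) implies (b) for $f=h_l$. Approximation in $L^2$ gives (b) in general.

For (c), put $\mathbf D=\mathbf D_{[f]}$. The norm in question is $\|\mathbf G_k\boldsymbol\Pi_k\mathbf D^{1/2}\|^2/d$. Condition on $\mathbf z_0,\dots,\mathbf z_k$. By Jensen's inequality, removing $\boldsymbol\Pi_k$ does not decrease the expected norm.

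For unit $\mathbf u$, compare the process $\mathbf u^T\mathbf G_k\mathbf v$ with $\|\mathbf v\|_2\mathbf g^T\mathbf u+\mathbf z^T\mathbf v$. The increment variance of the second exceeds that of the first by

$$\|\mathbf v-\mathbf v'\|_2^2-2\,\mathbf u^T\mathbf u'\,(\|\mathbf v\|_2\|\mathbf v'\|_2-\mathbf v^T\mathbf v')\ge(\|\mathbf v\|_2-\|\mathbf v'\|_2)^2\ge0.$$

Sudakov–Fernique and (11) give

$$\mathbb E\|\mathbf G_k\mathbf D^{1/2}\|\le\mathbb E\max_{\|\mathbf p\|_2\le\|\mathbf g\|_2}\|\mathbf D^{1/2}(\mathbf z+\mathbf p)\|_2\le\Big(tm+\sum_i\psi_t([f]_i)\Big)^{1/2}.$$

Concentration completes the proof. □

The rotation changes none of $\mathcal M,S,N,R$. Since our claims concern convergence in probability, we may pass to subsequences along which countably many such limits hold almost surely. We then argue for a fixed realization.

### B.3. Limits of Interpolators

Let $\boldsymbol\beta_d\in\mathcal M$ have bounded risk. Along a subsequence, the empirical laws of $(\beta_{d,i},\beta^\star_i,z_{0,i},\dots)$ converge to the law of some $(\beta^\dagger,B,Z_0,\dots)$. We call $\beta=\mathbb E[\beta^\dagger\mid B,Z_0,Z_1,\dots]$ a *weak limit* of $\boldsymbol\beta_d$.

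**Lemma B.3.** *Along this subsequence, the following hold.*

*(a) We have $T(\beta-B)=\sqrt\delta\sigma e_0$, $\mathbb E\beta=\lim N(\boldsymbol\beta_d)$ and $\mathbb E(\beta-B)^2\le\liminf R(\boldsymbol\beta_d)$.*

*(b) If $S(\boldsymbol\beta_d)\le s+o(1)$, then $\beta\in\mathcal K$ and $\mathcal S(\beta)\le s$.*

*(c) If in addition $\Phi(\beta)=s$, then $\beta^\dagger=\beta$ and $R(\boldsymbol\beta_d)\to\mathbb E(\beta-B)^2$.*

*Proof.* By uniform integrability, $\langle\boldsymbol\beta_d,[f]\rangle_d\to\mathbb E\beta f$ for every polynomial $f$. Lemma B.2(a) and Jensen's inequality give (a). In (b), the entries of $\boldsymbol\beta_d$ are bounded by (10). Hence $u^T\mathbf X\mathbf D_{\boldsymbol\beta_d}\mathbf X^Tu\to\mathbb E\beta\xi(u)^2$ for finitely supported $u$, which proves (b).

For (c), we first show that $\Phi(\beta^\dagger)\le s$. Let $K$ bound the entries and let $\epsilon>0$. For $\mathbf b\in[0,K]^d$, let $F(\mathbf b)^2$ be the average of the $k$ largest eigenvalues of $\mathbf X\mathbf D_{\mathbf b}\mathbf X^T$, and let $\bar F(\mathbf b)=\mathbb EF(\mathbf b)$. As a function of $\sqrt d\,\mathbf X$, the quantity $F(\mathbf b)$ is $\sqrt{K/(kd)}$-Lipschitz. Fix $k>2K\epsilon^{-2}\log(1+K/\epsilon)$. By a union bound, w.h.p. $F\ge\bar F-\epsilon$ on the whole grid $(\epsilon\mathbb Z\cap[0,K])^d$.

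Suppose that deterministic vectors $\mathbf b_d$ have empirical laws converging to the law of $B'$. Apply Lemmas B.1(b) and B.2(a) with $\mathbf b_d$ as teacher and $\beta=B'$, using $k$ unit vectors with disjoint supports. This gives $\liminf\bar F(\mathbf b_d)\ge\sqrt{\Phi(B')}$.

Since $\bar F$ is deterministic, we can apply this to the realized $\boldsymbol\beta_d$ rounded down to the grid, along a further subsequence. Rounding down does not increase $S$. By Lemma B.1(a), it decreases $\Phi$ by at most $4\epsilon$. Thus $(\sqrt s+\epsilon)^2\ge\Phi(\beta^\dagger)-4\epsilon$, and we let $\epsilon\to0$.

Now let $t$ attain $\Phi(\beta^\dagger)$. Jensen's inequality gives

$$s\ge\delta t+\mathbb E\psi_t(\beta^\dagger)\ge\delta t+\mathbb E\psi_t(\beta)\ge\Phi(\beta)=s.$$

Since $\psi_t$ is strictly convex, $\beta^\dagger=\beta$. The risk converges because the entries are bounded. □

### B.4. Construction of Interpolators

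**Lemma B.4.** *Let $K=\|\beta^\circ\|_\infty$ and $0<c<-\mathcal G(\beta^\circ)$. W.h.p. the set $\mathbf X[0,K]^d-\mathbf y$ contains the centered ball of radius $c\sqrt d$. Consequently, every $\boldsymbol\beta\ge\mathbf 0$ with $\|\mathbf X\boldsymbol\beta-\mathbf y\|_2\le\epsilon\sqrt d$ can be moved into $\mathcal M$ by a convex combination that puts weight at most $\epsilon/c$ on a point of $[0,K]^d$.*

*Proof.* The set is convex and compact, so it suffices to bound $\min_{\|\mathbf u\|_2=1}\max_{\boldsymbol\beta}\mathbf u^T(\mathbf X\boldsymbol\beta-\mathbf y)$ from below. By approximation, we may assume that $\beta^\circ$ is continuous. Apply Gordon's inequality conditionally on $\boldsymbol\varepsilon$. In the comparison problem, choose $v_i=\beta^\circ(\beta^\star_i,z_i)-\beta_i^\star$. Its value is then at least

$$\mathbf z^T\mathbf v/\sqrt d-\big\|\,\|\mathbf v\|_d\,\mathbf g-\boldsymbol\varepsilon\big\|_2=\sqrt d\,(-\mathcal G(\beta^\circ)+o(1)).$$

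For the second claim, combine $\boldsymbol\beta$ with a point whose residual has length $c\sqrt d$ and the opposite direction. □

*Proof of Theorem 2.1.* Lemmas B.4 and B.3 show that $\mathcal K\ne\emptyset$. Lemma B.3 also shows that triples outside $\mathcal T$ are w.h.p. unattainable.

For attainability, we use the following observation. Let $M_k$ be uniformly bounded positive operators on $\ell_2$ that converge strongly to $M$. Suppose that $\langle w_k,M_kw_k\rangle\le C|w_k|^2+o(1)$ for every weakly null sequence $w_k$. Then

$$\limsup\|M_k\|\le\max\{\|M\|,C\}.$$

To see this, write almost maximizing unit vectors, along a subsequence, as $u+w_k$ with $w_k$ weakly null. The cross terms vanish, and $|u|^2+|w_k|^2\to1$.

Fix $\beta\in\mathcal K$ and $\epsilon>0$. By Lemma B.1, there is $t>\|\beta\|_\infty$ with $\delta t+\mathbb E\psi_t(\beta)<\mathcal S(\beta)+\epsilon$. Choose test functions $0\le f_k\le\|\beta\|_\infty$ that converge to $\beta$ in $L^2$.

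The operators $Tf_kT^*$ have norm $\mathcal S(f_k)$ and converge strongly to $T\beta T^*$. For weakly null $w_k$, (11) and (13) give

$$\mathbb Ef_k\xi(w_k)^2\le\mathbb E\psi_t(f_k)Z(w_k)^2+\delta t|w_k|^2=(\delta t+\mathbb E\psi_t(\beta))|w_k|^2+o(1).$$

Hence $\limsup\mathcal S(f_k)\le\mathcal S(\beta)+\epsilon$.

For fixed $k$, Lemma B.2(a) and (b) show that $\mathbf X\mathbf D_{[f_k]}\mathbf X^T\to Tf_kT^*$ strongly as $d\to\infty$. Lemma B.2(c) and the observation give

$$\limsup_d S([f_k])\le\max\{\mathcal S(f_k),\ \delta t+\mathbb E\psi_t(f_k)\}\le\mathcal S(\beta)+2\epsilon$$

for large $k$. The norm and risk of $[f_k]$ tend to $\mathbb Ef_k$ and $\mathbb E(f_k-B)^2$. Moreover, $\|\mathbf X[f_k]-\mathbf y\|_2/\sqrt d\to|T(f_k-\beta)|$, which is small for large $k$. Lemma B.4 turns $[f_k]$ into an interpolator at arbitrarily small cost in $S$, $N$ and $R$. Thus all interior points of $\mathcal T$ are attainable.

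The convergence of the minima follows, since (10) bounds $N$ and $R$ in terms of $S$. For $s>s_{\min}$, one makes the sharpness constraint strict by mixing an optimizer with a minimizer of $\mathcal S$. □

## C. Proof of Theorem 2.2

**Step 1: Optimality conditions.** Write $\beta=\beta_s$. By convex separation, there are $a,\lambda,\mu\ge0$, not all zero, such that $\beta$ minimizes $a\mathbb E\beta'+\lambda\Phi(\beta')+\mu\mathcal G(\beta')$ over bounded $\beta'\ge0$, and

$$\mu\,\mathcal G(\beta)=\lambda(\Phi(\beta)-s)=0.$$

For $s=s_0$ we take $a=0$. Since $\mathcal G(0)>0$, we have $\beta\ne0$. Hence $\mu>0$, as otherwise $\beta'=0$ would be better. Normalize $\mu=1$.

Define $\tau$ by the first equation in (7). It is positive by regularity, and $\mathcal G(\beta)=0$ is the second equation. The gradient of $\mathcal G$ at $\beta$ is $-g$, where $g=Z-v$. Thus $\beta$ also minimizes

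$$\Lambda(\beta')=\lambda\Phi(\beta')-\mathbb E(g-a)\beta'.$$

As $g$ is unbounded above, $\lambda>0$, and so $\Phi(\beta)=s$. Let $t$ attain $\Phi(\beta)$, and put $\phi=\beta/(t-\beta)$. Then $\beta$ minimizes $\lambda\psi_t(x)-(g-a)x$ pointwise. Since $\psi_t'(\beta)=(1+\phi)^2$, this means

$$g\le a+\lambda(1+\phi)^2,\quad\text{with equality where }\beta>0, \tag{15}$$

which is (6). By homogeneity, $\Lambda(\beta)=0$. Hence $s=\mathbb E\beta(1+\phi)^2=\mathbb E\psi_t(\beta)+t\mathbb E\phi^2$, and therefore $\mathbb E\phi^2=\delta$. This proves (7).

We record three consequences, the last by Gaussian integration by parts:

$$\psi_t(\beta)=t\phi=\beta(1+\phi),\qquad \mathbb Eg^2=1-\delta-\sigma^2/\tau^2,\qquad \mathbb E\operatorname{prox}'(B+\tau Z)=\delta. \tag{16}$$

Also, $0\le\operatorname{prox}'<1$ almost everywhere, and $\phi$ has all moments by (15).

**Step 2: Uniqueness.** Let $\beta$ be any solution of (6) and (7). Let $\beta'\ge0$ be bounded, on any space carrying $(B,Z)$, with $\mathcal G(\beta')\le0$, $\Phi(\beta')\le s$ and $a\mathbb E\beta'\le a\mathbb E\beta$. Convexity, (15) and Lemma B.1(a) give

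$$0\le\mathbb Eg(\beta'-\beta)\le a\mathbb E(\beta'-\beta)+\lambda\big(\mathbb E\beta'(1+\phi)^2-s\big)\le0.$$

Thus $\mathbb E\beta'(1+\phi)^2=\Phi(\beta')=s$. If $t'$ attains $\Phi(\beta')$, the equality case of (11) gives $\beta'/t'=\beta/t$. Since both variables have $\Phi=s$, we get $\beta'=\beta$. This proves (i).

**Step 3: Relation to the limit problem.** The equation $T(\beta'-B)=\sqrt\delta\sigma e_0$ is equivalent to

$$(\mathbb EZ_j\beta')_{j\ge0}=\sqrt\delta\,\big(\sigma e_0-\widehat{\beta'-B}\big). \tag{17}$$

Let $\nu$ be the unit vector in the direction of the right side, chosen arbitrarily if that side vanishes. With $Z=Z(\nu)$, we get $\mathcal G(\beta')=0$. Conditioning on $(B,Z)$ preserves the mean and increases neither $\mathcal G$ nor $\Phi$. Since $\Phi\le\mathcal S$, both inequalities in (ii) follow.

By Step 2, equality forces the optimizer in $\mathcal K$ to be $\operatorname{prox}(B+\tau Z(\nu))$. By (17) and (7), a variable of this form lies in $\mathcal K$ exactly when

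$$\nu=\Theta(\nu):=\delta^{-1/2}(\kappa e_0-\widehat{v_\nu}),\qquad \kappa=\frac\sigma\tau,\quad v_\nu=\frac{\operatorname{prox}(B+\tau Z(\nu))-B}{\tau}.$$

Since $\kappa^2+\mathbb Ev^2=\delta$, the map $\Theta$ preserves the unit sphere of $\ell_2$. Expand in Hermite polynomials given $B$, and use $1-q^k\le k(1-q)$ for $q=\langle\nu,\nu'\rangle$. This yields

$$|\Theta(\nu)-\Theta(\nu')|^2\le\delta^{-1}\,\mathbb E[\operatorname{prox}'(B+\tau Z)^2]\;|\nu-\nu'|^2.$$

The constant is less than one by (16), so $\Theta$ has a unique fixed point $\nu$. Set $Z=Z(\nu)$ from now on, so that $\beta\in\mathcal K$. Equality in (ii) holds exactly when $\mathcal S(\beta)\le s$. In that case, every weak limit of minimizers equals $\beta$, and Lemma B.3(c) gives the asserted convergence.

**Step 4: Condition (8) is sufficient.** We have $\xi(\nu)=Z-v$. Moreover, $w\perp\nu$ means $\mathbb Evh(w)=\kappa w_0$. For such $w$ and $x\in\mathbb R$, split

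$$\xi(x\nu+w)=\big[x(Z-\theta v)+Z(w)\big]+\big[x(\theta-1)v+\sqrt\delta\,h(w)\big].$$

The second moment of the second bracket is

$$x^2(\theta-1)^2\mathbb Ev^2+2x(\theta-1)\sqrt\delta\kappa w_0+\delta(|w|^2-w_0^2)\le\delta x^2(\theta-1)^2+\delta|w|^2.$$

The variable $Z(w)$ is independent of $(B,Z)$. By (11), every function $\beta'$ of $(B,Z)$ with values in $[0,t')$ therefore satisfies, for all $\theta$,

$$\mathcal S(\beta')\le\max\big\{\delta t'+\mathbb E\psi_{t'}(\beta'),\ \mathbb E\psi_{t'}(\beta')(Z-\theta v)^2+\delta t'(1-\theta)^2\big\}. \tag{18}$$

In particular, (8) implies $\mathcal S(\beta)\le s$.

**Step 5: Condition (8) is necessary.** Let $\theta$ attain the minimum in (8), and put $p=Z-\theta v$. Stationarity gives $\mathbb E\phi pv=\delta(\theta-1)$. Define

$$f=\phi p-(\theta-1)v,\qquad w^0=\delta^{-1/2}\big((\theta-1)\kappa e_0+\hat f\big).$$

Then $\mathbb Evf=(\theta-1)\kappa^2$, so $w^0\perp\nu$. Also, $\delta|w^0|^2=\mathbb E\phi^2p^2-\delta(\theta-1)^2$.

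Formula (14) defines an isometry $J$ on $\nu^\perp$. Its range is orthogonal to $e_0$ and to $\hat F$ for every square-integrable function $F$ of $(B,Z)$, and hence to $\nu$ and $w^0$. The vectors $J^kw^0$ are therefore orthogonal. For $0<q<1$, put $w=\sum_{k\ge0}q^kJ^kw^0$, so that $w=w^0+qJw$. Then

$$|w|^2=\frac{|w^0|^2}{1-q^2},\qquad \xi(\nu+w)=(1+\phi)p+(1+q\phi)Z(w).$$

It follows that

$$\mathbb E\beta\xi(\nu+w)^2-s|\nu+w|^2=\mathbb E\beta(1+\phi)^2p^2-s-|w^0|^2\,\frac{s-\mathbb E\beta(1+q\phi)^2}{1-q^2}.$$

As $q\to1$, the fraction tends to $\mathbb E\beta\phi(1+\phi)=\delta t$. The right side therefore tends to $\mathbb E\psi_t(\beta)p^2+\delta t(1-\theta)^2-s$. If (8) fails, this is positive, and so $\mathcal S(\beta)>s$. This proves (ii).

**Step 6: Constant teachers.** Taking $\theta=1$ shows that (8) holds whenever

$$\mathbb E\phi g^2\le\delta+\mathbb E\phi. \tag{19}$$

Let $B\equiv1$ and $\delta\ge5/6$. Then $g$ is a $1$-Lipschitz function of $Z$ with $\mathbb Eg^2\le1/6$. For $Y=(g_+^2-1)_+$, the Gaussian Poincaré inequality gives

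$$\mathbb EY^2\le4\mathbb Eg^2+(\mathbb Eg^2)^2\le25/36<\delta.$$

Since $g>0$ where $\phi>0$, we get $\mathbb E\phi(g^2-1)\le\mathbb E\phi Y\le\delta$, which is (19).

For regularity when $\sigma=0$, note that $\delta_*(1)=1$. Moving slightly from $B$ towards the function in Lemma A.1 keeps $\mathcal G\le0$ and lowers the mean. It also lowers $\Phi$, because $\Phi(B)$ is attained at some $t>1$ and $\psi_t'(B)$ is a positive constant. So $B$ is never a minimizer.

**Step 7: Large budgets.** Let $\sigma>0$ or $\delta<\delta_*(1)$, and let $s\to\infty$. If $\sigma=0$, Lemma A.1 gives $\mathbb E\beta_s\le\mathbb EB-c$ for some $c>0$. In both cases, $s$ is regular and $\tau$ is bounded away from zero.

Put $W=Z+B/\tau$ and $\bar a=a+\lambda$. Then (15) says that

$$\beta_s=\tau(W-g),\qquad g=\min\{W,\bar a\}+U,\qquad U:=\lambda(2\phi+\phi^2). \tag{20}$$

Here $U=0$ on $\{W\le\bar a\}$, and $0<g<W$ elsewhere. Moreover, $\lambda\delta\le\mathbb EU\le3\lambda$.

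Since $\beta_s\le b+\tau Z_+$, we have

$$\delta\tau=\mathbb E\beta_sZ\le L\,\mathbb E\beta_s+\mathbb E[(b+\tau Z)Z;\,Z>L].$$

For large fixed $L$, this bounds $\tau$ from above. By (16), $\delta\le\mathbb P(W>\bar a)$, so $\bar a$ is bounded as well.

Since $s=t(\delta+\mathbb E\phi)\le2t$, we have $t\to\infty$. Thus $\phi\to0$ pointwise, and hence weakly in $L^2$. Since $|g|\le|Z|+O(1)$, we get $\mathbb E\phi g^2\to0$, so (19) holds for large $s$. For later use, dominated convergence also gives $U\to0$ in $L^2$, and hence $\lambda\to0$. □

## D. Proof of Proposition 2.3

Let $p$ be the unit vector in the direction of $\sigma e_0+\hat B$. It does not depend on $\delta$, and the constraint in $\mathcal K$ reads $T\beta=\varsigma p$. For $\beta\in\mathcal K$, the Cauchy–Schwarz inequality and Lemma B.1 give

$$\varsigma^2=(\mathbb E\beta\xi(p))^2\le\mathbb E\beta\cdot\mathcal S(\beta)\le\mathcal S(\beta)^2.$$

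Hence $s_{\min}\ge\varsigma$ and $n(\gamma\varsigma)\ge\varsigma/\gamma$.

For the converse, fix $\gamma'\ge1$. Let $F=\epsilon+C1_{[\gamma',\gamma'+\epsilon]}$, with $C$ chosen so that $\mathbb EF(Z)Z=1$. As $\epsilon\to0$, we have $\mathbb EF(Z)\to1/\gamma'$ and $\mathbb EF(Z)Z^2\to\gamma'$. The variable $f=F(Z(p))$ satisfies $Tf=p+\sqrt\delta\hat f$.

The image under $T$ of the unit ball of $L^\infty$ is closed and convex. Its support function is $\mathbb E|\xi(u)|\ge(\sqrt{2/\pi}-\sqrt\delta)|u|$. For fixed $\epsilon$ and small $\delta$, there is therefore $f'$ with $Tf'=-\sqrt\delta\hat f$ and $\|f'\|_\infty=O(\sqrt\delta)$. Then $\varsigma(f+f')\in\mathcal K$, and

$$\mathcal S(f+f')=\max\{\mathbb EF(Z),\mathbb EF(Z)Z^2\}+O(\sqrt\delta).$$

Both $\mathbb E(f+f')$ and $\Phi(f+f')$ equal $\mathbb EF(Z)+O(\sqrt\delta)$. Let $\delta\to0$ and then $\epsilon\to0$. The choices $\gamma'=1$, $\gamma'\uparrow\gamma$ and $\gamma'\to\infty$ give the three limits. The last one uses that $\Phi\ge s_0$ on $\mathcal K$, by Step 3 of Appendix C.

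Finally, every interpolator satisfies $\langle\boldsymbol\beta,\boldsymbol\zeta\rangle_d=\|\mathbf y\|_2/\sqrt d$ and $\langle\boldsymbol\beta,\boldsymbol\zeta^{\odot2}\rangle_d\le S(\boldsymbol\beta)$. Hence

$$\frac1d\sum_i\beta_i(\zeta_i-\gamma)^2\le S(\boldsymbol\beta)-2\gamma\frac{\|\mathbf y\|_2}{\sqrt d}+\gamma^2N(\boldsymbol\beta).$$

In the iterated limit, the right side is $o(\varsigma)$, whereas $N(\boldsymbol\beta)\sim\varsigma/\gamma$. □

## E. Proof of Theorem 3.1

We continue with the notation of Step 7 in Appendix C.

**The end of minimal norm.** Along a sequence $s\to\infty$, let $(\tau,\bar a)\to(\tau_\infty,a_\infty)$. By (20), $\beta_s$ converges in $L^2$ to

$$\beta_\infty=(B+\tau_\infty(Z-a_\infty))_+,$$

which satisfies the first two equations in (7). Put $g_\infty=\min\{Z+B/\tau_\infty,a_\infty\}$. Every square-integrable $\beta'\ge0$ satisfies

$$\mathcal G(\beta')\ge-\mathbb Eg_\infty(\beta'-\beta_\infty)\ge-a_\infty\mathbb E(\beta'-\beta_\infty). \tag{21}$$

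The first inequality is Cauchy–Schwarz for the pairs $(\sigma,\beta'-B)$ and $(\sigma,\beta_\infty-B)$. By (F), $a_\infty>0$. Thus $\beta_\infty$ minimizes the mean subject to $\mathcal G\le0$.

For any other minimizer, the two pairs are proportional. The factor is one, because $\sigma>0$ or $\mathbb E\beta_\infty<\mathbb EB$. The minimizer is therefore unique, and the limits above hold without passing to a subsequence.

By Theorem 2.2, the norm on $\mathcal M_{\ell_1}$ is at most $\mathbb E\beta_s+o(1)$ for every large $s$. By (17), every weak limit of norm minimizers with bounded risk thus equals $\beta_\infty$, for a suitable $Z=Z(\nu)$. Lemma B.3 gives

$$\min_{\mathcal M_{\ell_1}}R\ge\delta\tau_\infty^2-\sigma^2-o(1). \tag{22}$$

Since $\beta_\infty$ is unbounded, no sequence of norm minimizers has bounded sharpness. Weak limits from $\mathcal M_{\rm flat}$ are at most $s_{\min}/\delta$. The squared $\|\cdot\|_d$-distance between the two sets is therefore at least $\mathbb E(\beta_\infty-s_{\min}/\delta)_+^2-o(1)$. This proves (i).

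**The effect of a large budget.** By (22) and Theorem 2.2, part (ii) follows once we show that $\tau<\tau_\infty$ for large $s$.

We first bound $\mathbb EU^2$. Put $w_0=\bar a+t/\tau$ and $Y=(W-w_0)_+$. Where $\beta_s>0$, we have

$$U=W-w_0+\frac{t-\beta_s}\tau,\qquad t-\beta_s=t\sqrt{\frac\lambda{\lambda+U}}.$$

Distinguishing $U\le1$ from $U>1$ gives $Y\le U\le Y+L$, where $L=1+t\sqrt\lambda/\tau=o(t)$. Hence $U^2\le Y^2+2LU$. The Gaussian tail satisfies $\mathbb E(Z-x)_+^2\le2\mathbb E(Z-x)_+$ for $x\ge0$. Once $t\ge b$, we obtain

$$\mathbb EU^2\le(2+2L)\,\mathbb EU=o(t\lambda).$$

Next, choose $\tilde a\ge\bar a$ such that $\tilde g=\min\{W,\tilde a\}$ has $\mathbb E\tilde g^2=\mathbb Eg^2$. The function $x\mapsto\mathbb E\min\{W,x\}^2$ is continuous and strictly increasing on $[0,\infty)$, and $\mathbb Eg^2<\mathbb EW^2$. So $\tilde a$ exists and tends to $a_\infty>0$. From

$$(\tilde a^2-\bar a^2)\,\mathbb P(W>\tilde a)\le\mathbb Eg^2-\mathbb E\min\{W,\bar a\}^2=2\bar a\,\mathbb EU+\mathbb EU^2,$$

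we get $\tilde a-\bar a=o(t\lambda)$.

Where $U>0$, we have $Z\ge(\beta_s-b)/\tau$. Also, $U\beta_s\ge\lambda t\phi^2$ by (16). For large $s$, therefore,

$$\mathbb E(g-\tilde g)Z\ge\mathbb EUZ-(\tilde a-\bar a)\ge\frac{\lambda(\delta t-3b)}\tau-o(t\lambda)>0.$$

For $\tilde\beta=\tau(W-\tilde a)_+$, this means that

$$\mathbb E(\tilde\beta-B)^2-\mathbb E(\beta_s-B)^2=2\tau^2\,\mathbb E(g-\tilde g)Z>0. \tag{23}$$

Finally, consider the jointly convex function

$$\mathcal H(\beta',x)=\frac{\delta x}2+\frac{\sigma^2+\mathbb E(\beta'-B)^2}{2x}-\mathbb E\beta'Z\ \ge\ \mathcal G(\beta').$$

By (16), $\mathcal H(\tilde\beta,\tau)=\frac\tau2(\delta-1+\sigma^2/\tau^2+\mathbb E\tilde g^2)=0$. Hence $\mathbb E\tilde\beta\ge\mathbb E\beta_\infty$ by (21). By (23), the derivative $H':=\partial_x\mathcal H(\tilde\beta,\tau)$ is negative. Convexity gives

$$0=\mathcal H(\beta_\infty,\tau_\infty)\ge-\mathbb E\tilde g(\beta_\infty-\tilde\beta)+H'\cdot(\tau_\infty-\tau)\ge\tilde a\,\mathbb E(\tilde\beta-\beta_\infty)+H'\cdot(\tau_\infty-\tau).$$

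Thus $\tau\le\tau_\infty$. Equality would force $\mathbb E\tilde\beta=\mathbb E\beta_\infty$, and so $\tilde\beta=\beta_\infty$ by uniqueness. Then $H'=0$, a contradiction. □

## F. Proof of Theorem 3.2

Put $t'=1+\sqrt{\rho/\delta}$. Direct computation gives

$$\Phi(B)=\delta t'+\mathbb E\psi_{t'}(B)=\rho\omega,\qquad \psi_{t'}'(B)=\varpi=\big(1+B\sqrt{\delta/\rho}\big)^2.$$

By Lemma B.1(a), every bounded $\beta\ge0$ satisfies

$$\mathbb E\varpi(\beta-B)\le\Phi(\beta)-\Phi(B). \tag{24}$$

Moreover, $B\in\mathcal K$. Since $B$ is independent of $Z(u)$, (11) and Lemma B.1 give $\mathcal S(B)=\Phi(B)$.

Suppose that $\delta>\delta_*(\omega)$. Let $\beta$ minimize $\mathcal S$ on $\mathcal K$, and put $\Delta=\beta-B$. Then $\mathbb E\varpi\Delta\le0$ by (24). By (17) and (12),

$$\sqrt{\delta\,\mathbb E\Delta^2}=\mathbb E\Delta Z\le\sqrt{\delta_*(\omega)\,\mathbb E\Delta^2}.$$

Thus $\beta=B$ and $s_{\min}=\Phi(B)$. Lemma B.3(c) gives $R\to0$.

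Suppose that $\delta<\delta_*(\omega)$. Moving slightly from $B$ towards the function in Lemma A.1 lowers $\delta t'+\mathbb E\psi_{t'}$. So $s_0<\Phi(B)$, and $s_0$ is regular. Realize $\beta_{s_0}$ in $\mathcal K$ as in Step 3 of Appendix C. We apply (18) to $\beta'=B+\epsilon(\beta_{s_0}-B)\in\mathcal K$.

The first term of the maximum in (18) is $\Phi(B)+\epsilon\,\mathbb E\varpi(\beta_{s_0}-B)+O(\epsilon^2)$. By (24), it is below $\Phi(B)$ for small $\epsilon>0$.

The second term equals $\Phi(B)$ at $\epsilon=\theta=0$. Its $\theta$-derivative there is $-2\mathbb E\psi_{t'}(B)Zv-2\delta t'$. This is negative, because $v$ is non-decreasing in $Z$. Choosing first $\theta>0$ and then $\epsilon>0$ small, we conclude that $s_{\min}<\Phi(B)$.

By (24), every weak limit $\beta$ of flattest interpolators satisfies

$$\omega\sqrt{\mathbb E(\beta-B)^2}\ge\Phi(B)-s_{\min}. \tag{25}$$

Lemma B.3(a) completes the proof. □

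## G. Proof of Theorem 3.3

**Part (i).** By Lemma A.1, (F) holds at $\sigma=0$, and hence for small $\sigma$ with the same $\beta^\circ$. A flattest interpolator of the noiseless labels has residual $O(\sigma\sqrt d)$ on the noisy ones. Lemma B.4 therefore gives $s_{\min}(\sigma)\le s_{\min}(0)+O(\sigma)$. Inequality (25) holds for every $\sigma$, and $s_{\min}(0)<\Phi(B)$ by Appendix F. So the risk on $\mathcal M_{\rm flat}$ is bounded below by a positive constant, uniformly in small $\sigma$.

For a large fixed $C$, the function $B+C\sigma(\beta^\circ-B)$ satisfies $\mathcal G\le0$. Hence $\mathbb E\beta_\infty\le\mathbb EB+O(\sigma)$. Inequality (12) with $\omega=1$ gives

$$\delta\tau_\infty\le\sqrt{\delta\,\delta_*(1)}\;\tau_\infty+O(\sigma),$$

so $\tau_\infty=O(\sigma)$. By Appendix E, the limiting risk on $\mathcal M_s$ for large $s$ is below $\delta\tau_\infty^2-\sigma^2=O(\sigma^2)$. Together with (22), this proves (i).

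**Part (ii).** Let $\rho$ be small, and let $\alpha$ and $v_*$ be as in Lemma A.1 with $\omega=1$. The equation $\rho\alpha=(1-\rho)\mathbb E(Z-\alpha)_+$ shows that $\alpha\to\infty$ and $\rho\alpha^2\to0$ as $\rho\to0$. Choose

$$\delta=\delta_*(1)-\Gamma,\qquad \Gamma=\rho\,\mathbb E(Z-\alpha-\sqrt\alpha)_+^2,\qquad s=\delta(1+3/\alpha).$$

Then $0<\Gamma<\rho/2$ and $\rho\alpha^2\le\delta\le\rho(1+\alpha)^2$. In particular, $\delta\to0$ as $\rho\to0$.

*Minimal sharpness.* Take $\beta^\circ=K1_{Z>0}$ with $K=3\sqrt{\delta\rho}$. For small $\rho$,

$$\mathcal G(\beta^\circ)\le\sqrt{\delta\rho}\,\big(\sqrt{1+9\delta}-3/\sqrt{2\pi}\big)<0.$$

By Lemma B.4 and (10), $\min_{\mathcal M}S\le4K$ w.h.p. By (10) again, every flattest interpolator has entries at most $5K/\delta\le15/\alpha$. Its risk is therefore at least $\rho(1-15/\alpha)^2-o(1)$.

*Minimal norm.* The variable $v_\infty=\max\{Z-a_\infty,-B/\tau_\infty\}$ satisfies $\mathbb Ev_\infty^2=\mathbb Ev_\infty Z=\delta$ and $\mathbb Ev_\infty<0$. By (12), $\mathbb Ev_\infty v_*\ge\delta$, and so

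$$\mathbb E(v_\infty-v_*)^2\le\Gamma<\rho/2.$$

Suppose that $1/\tau_\infty\ge2\alpha+2\sqrt\alpha+1$. Then $a_\infty<\alpha+1$, since otherwise $v_*-v_\infty\ge1$ on $\{B=1,Z>0\}$. The definition (9) gives

$$\delta=\mathbb Ev_\infty^2\ge\delta_*(1)-\rho\,\mathbb E[(Z-a_\infty)^2;\ Z-a_\infty<-1/\tau_\infty].$$

Replacing $Z$ by $-Z$ in the last term, we obtain

$$\mathbb E(Z-\alpha-\sqrt\alpha)_+^2\le\mathbb E[(Z+\alpha+1)^2;\ Z>\alpha+2\sqrt\alpha].$$

This is false for large $\alpha$, because the right side divided by the left side is $\exp(-(1+o(1))\alpha^{3/2})$. Hence $1/\tau_\infty<2\alpha+2\sqrt\alpha+1$. By (22), the risk on $\mathcal M_{\ell_1}$ is at least

$$\frac{\rho\alpha^2}{(2\alpha+2\sqrt\alpha+1)^2}-o(1).$$

*The intermediate point.* The norm bound for Gaussian matrices gives $S(\boldsymbol\beta^\star)\le(\sqrt\delta+\sqrt\rho)^2+o(1)<s$. So w.h.p. $\mathcal M_s$ is non-empty, and its points have norm at most $N(\boldsymbol\beta^\star)$. By (10), their errors $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta^\star$ lie in $\mathcal C\cap\ker\mathbf X$, where

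$$\mathcal C=\Big\{\boldsymbol\Delta:\ \sum_i\Delta_i\le0,\quad \Delta_i\ge0\text{ if }\beta_i^\star=0,\quad \Delta_i\le4/\alpha\text{ if }\beta_i^\star=1\Big\}.$$

Put $\tau'=5\alpha^{-3/2}$, and consider $\mathbf v\in\mathcal C/\tau'$ with $\|\mathbf v\|_d^2=\delta$. For such $\mathbf v$,

$$2\langle\mathbf z,\mathbf v\rangle_d\le\delta+\frac1d\sum_i\big(2(z_i-\alpha)v_i-v_i^2\big).$$

Maximize each summand under its constraint, which is $v_i\ge0$ or $v_i\le\frac45\sqrt\alpha$. The expectation of the resulting bound converges to

$$\delta+\delta_*(1)-\rho\,\mathbb E\big(Z-\alpha-\tfrac45\sqrt\alpha\big)_+^2<2\delta.$$

The unit vectors $\mathbf v/\sqrt{\delta d}$ thus satisfy the hypothesis of escape through a mesh. W.h.p. no element of $\mathcal C\cap\ker\mathbf X$ has $\|\boldsymbol\Delta\|_d^2=\delta\tau'^2$. This set is convex and contains $\mathbf 0$, so it has no longer element either. Hence

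$$\max_{\mathcal M_s}R\le\delta\tau'^2\le\frac{25(1+\alpha)^2}{\alpha^3}\,\rho.$$

Choosing $\rho$ small enough gives all three bounds. □
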